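# A Short Convergence Proof for Adaptive Limited Field of View Control: Regular Solutions on Directed Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the main theorem of Mukherjee, Santilli, Gasparri and Williams on adaptive gain tuning for multi-robot systems with limited field of view (FOV) sensors. It asserts convergence to a critical point of a weighted potential, with gains that minimize a fitting cost. As printed, the theorem is false, so it cannot be proved at full strength. We prove its entire conclusion for positive analytic barrier potentials on directed forests, along every *regular* solution: one that exists for all time with gains between two positive constants. The proof rests on one differential inequality. Neither the restriction on solutions nor the one on graphs can simply be dropped. The gain law can become singular in finite time, and the conclusion can fail on every other graph allowed by the original stability condition. On those graphs, we prove a limit-set version for solutions whose relative states and gains stay in a compact nonsingular set with positive gains.

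## I. Introduction

Potential fields are a standard tool in distributed multi-robot coordination, since each robot only has to descend a sum of pairwise energies. A limited FOV complicates their analysis. A robot may see a neighbor that does not see it, so the team no longer descends a common energy. Santilli et al. [1] obtain stability in this setting from a semidefiniteness condition on the directed edge Laplacian.

Mukherjee et al. [2] add an adaptive gain to each edge. Their main result, Theorem 3 of [2], states that the poses and gains converge, that the final poses are critical for the weighted potential, and that the final gains are optimal for a fitting cost. The only proof we know appears in [2] and in its earlier version [3]. It combines the stability theorem of [1], a Hessian computation, an edgewise cancellation of cross terms, and LaSalle's principle. It does not establish that solutions exist for all time, and LaSalle's principle gives convergence only to a set.

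Our argument uses two established ideas instead. Works such as [4], [5] treat leader-follower networks as cascades, with [5] addressing FOV constraints. The weighted sum of energies used below is the usual Lyapunov function for a cascade. The passage from energy decay to finite path length is due to Łojasiewicz [6]; see also [7]. A recent finite-length argument for undirected trees with convex FOV barriers is given in [8]. Our counterexamples also have precedents. Trees play a distinguished role in distance-based formation control [9], mismatched objectives are known to cause persistent motion [10], and the singularity we exhibit is an impasse point [11].

We make three contributions, all for positive analytic barrier potentials.

i) We give a short proof of the full conclusion of [2, Theorem 3] for regular solutions on directed forests. Forests include every graph that satisfies the condition of [1] and has a leader reachable from all robots. We also give initial conditions that guarantee regularity.

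ii) We show that the printed theorem is false. Regularity can fail with two robots. Among graphs satisfying the condition of [1], forests are exactly those on which the conclusion holds for all such potentials and all regular solutions.

iii) On every graph satisfying that condition, we prove a limit-set statement for the followers, provided the relative states and gains stay in a compact nonsingular set with positive gains.

The separate result of [2] on sensor and actuator faults is not treated here.

Section II fixes the model, and Section III examines the graph condition. Section IV contains the main proof. Section V gives the counterexamples and the limit-set statement, and Section VI concludes.

## II. Preliminaries

Consider $n$ robots with poses $s_i=(p_i,\theta_i)\in\mathbb R^2\times S^1$. The FOV of robot $i$ is an open triangle $\mathcal T_i$ that moves rigidly with the robot and has a vertex at $p_i$. A fixed directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops lists the links to be maintained: the edge $(i,j)$ requires $p_j\in\mathcal T_i$.

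We write $\mathcal N_i^+$ and $\mathcal N_i^-$ for the out- and in-neighbors of $i$, and $d_i=|\mathcal N_i^+|+|\mathcal N_i^-|$. A robot with no out-neighbor is a *leader*, and any other robot is a *follower*. The graph is a *directed forest* if it has no directed cycle and each follower has exactly one out-neighbor.

The column of the incidence matrix $\mathcal B$ for the edge $(i,j)$ is $e_i-e_j$. The corresponding column of $\mathcal B_+$ is $e_i$. The letter $C$ denotes a positive constant that may change from line to line.

We use two classical facts.

- **Łojasiewicz's inequality** [6], [7]. If $E$ is real analytic near $z^*$, there are $C>0$ and $\rho\in(0,1)$ such that $|E(z)-E(z^*)|^\rho\le C\|\nabla E(z)\|$ near $z^*$.
- **Barbalat's lemma.** A function in $L^2[0,\infty)$ with bounded derivative tends to zero.

## III. Directed Coordination Framework

Each edge carries a potential $\bar V_{ij}$ that keeps robot $j$ in view of robot $i$. The following assumption is in force throughout.

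**Assumption 1.** Each $\bar V_{ij}$ is a positive real-analytic function of $z_{ij}=(p_i-p_j,\theta_i)$ on the set where $p_j\in\mathcal T_i$, and it tends to $+\infty$ at the boundary of that set.

Thus $\bar V_{ij}$ has compact sublevel sets and a positive minimum. An example of the barrier-plus-Gaussian type considered in [1], [2] is

$$
\bar V_{ij}=\sum_{a=1}^3\frac1{D_a(q)}+1-\exp\Big(-\frac{\|q-\mu_{ij}\|^2}{2\sigma_{ij}^2}\Big). \tag{1}
$$

Here $q$ is the position of $j$ in the frame of $i$, and $D_a(q)$ is its distance from the line through the $a$-th side of the triangle.

### A. Structure of Stable Interaction Graphs

The proof in [2] uses the stability condition of [1], written there as $\overline{\mathcal L}^+\succeq0$. It is equivalent to

$$
(\mathcal Bx)^T(\mathcal B_+x)\ge0\qquad\text{for all }x\in\mathbb R^{|\mathcal E|}. \tag{2}
$$

Our main proof does not use (2). The next lemma explains why forests are nevertheless the central case.

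**Lemma 1.** *Suppose that (2) holds.*

*(a) If a robot has two or more out-neighbors, all of them are leaders.*

*(b) Every directed cycle is a whole weakly connected component.*

*In particular, if some leader is reachable from every robot, then $\mathcal G$ is a directed forest.*

*Proof.* (a) Suppose that $(i,j)$, $(i,h)$ and $(j,l)$ are edges, with $h\ne j$. Give them the values $2,-2,1$, and let $x$ vanish elsewhere. Then $\mathcal B_+x=e_j$ and $(\mathcal Bx)_j=-1$, contradicting (2).

(b) By (a), a robot on a cycle has no out-neighbor except its successor. Suppose that an edge $(h,j)$ enters the cycle. Let $x$ be $2$ on the cycle, $1$ on $(h,j)$, and $0$ elsewhere. Then $\mathcal Bx=e_h-e_j$, and the product in (2) is $1-2<0$.

Finally, a leader reachable from every robot is the only leader. Then (a) bounds all out-degrees by one, and (b) excludes cycles. ∎

## IV. Distributed Adaptive FOV Control

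### A. Adaptive Control Law

We recall the controller of [2]. Let $m_{ij}=-\nabla_{p_i}\bar V_{ij}$, and let $A_{ij}$ be the orthogonal projection onto the line spanned by $p_i-p_j$. With edge gains $k_{ij}$, the robots move according to

$$
\dot s_i=-\sum_{j\in\mathcal N_i^+}k_{ij}\nabla_{s_i}\bar V_{ij}. \tag{3}
$$

The velocity of robot $i$ is thus $u_i=\sum_jk_{ij}m_{ij}$, and leaders are at rest. The weighted potential and the fitting cost are

$$
\hat V(\mathbf s,\mathbf k)=\sum_{(i,j)\in\mathcal E}k_{ij}\bar V_{ij},\qquad
F(\mathbf s,\mathbf k)=\frac12\sum_{(i,j)\in\mathcal E}\|A_{ij}u_i-m_{ij}\|^2 .
$$

Set

$$
f_{ij}=\frac{\partial F}{\partial k_{ij}}=m_{ij}^T\sum_{h\in\mathcal N_i^+}A_{ih}(u_i-m_{ih}),\qquad
\alpha_{ij}=\bar V_{ij}+f_{ij},\qquad
\beta_i=-\nabla_{s_i}F^T\dot s_i. \tag{4}
$$

The gain law of [2] is $\dot k_{ij}=-f_{ij}+w_{ij}$, where

$$
w_{ij}=\frac1{\alpha_{ij}}\Big(\bar V_{ij}f_{ij}+\frac{\beta_i}{d_i}+\frac{\beta_j}{d_j}\Big).
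$$

It is defined where $\alpha_{ij}\neq0$, and there it reads

$$
\alpha_{ij}\dot k_{ij}=\frac{\beta_i}{d_i}+\frac{\beta_j}{d_j}-f_{ij}^2. \tag{5}
$$

In [2], $F$ is treated as independent of the headings, in which case $\beta_i=-\nabla_{p_i}F^T\dot p_i$. We allow dependence on the headings. Only Theorem 2 needs the heading term in $\beta_i$; all other results hold with or without it.

**Definition 1.** A solution of (3), (5) is *regular* if it is defined for all $t\ge0$ and all its gains stay in some interval $[\underline k,\overline k]\subset(0,\infty)$.

### B. Convergence Analysis

The idea is that, on a forest, the gradient of every edge potential tends to zero however the gains vary within their bounds. Criticality and optimality then follow together.

**Theorem 1.** *Let Assumption 1 hold and let $\mathcal G$ be a directed forest. Every regular solution of (3), (5) converges to a state $(\mathbf s_f,\mathbf k_f)$ in which all links are maintained. Moreover, $\mathbf s_f$ is a critical point of $\hat V(\cdot,\mathbf k_f)$, and $\mathbf k_f$ is a global minimizer of $F(\mathbf s_f,\cdot)$.*

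*Proof.* Index each edge by its tail, writing $V_i,z_i,k_i,m_i,A_i,f_i,\alpha_i$. Put $G_i=\nabla_{s_i}V_i$ for followers and $G_i=0$ for leaders, and stack these vectors into $G$. Then $\|m_i\|\le\|G_i\|$ and $\|\dot s_i\|\le\overline k\|G_i\|$.

*Step 1: a decreasing energy.* If $j$ is the out-neighbor of $i$, Young's inequality gives

$$
\dot V_i=-k_i\|G_i\|^2+m_i^T\dot p_j\le-\frac{\underline k}{2}\|G_i\|^2+\frac{\overline k^2}{2\underline k}\|G_j\|^2 .
$$

Let $\ell_i$ be the length of the path from $i$ to its leader, and define

$$
E(z)=\sum_{i\text{ follower}}\varepsilon^{\ell_i}V_i(z_i),\qquad \varepsilon=\frac{\underline k^2}{2n\overline k^2}.
$$

Robot $j$ has fewer than $n$ in-neighbors, each with weight $\varepsilon^{\ell_j+1}$. Their positive terms contribute at most $\varepsilon^{\ell_j}\underline k\|G_j\|^2/4$ to $\dot E$. Hence

$$
\dot E\le-c\|G\|^2,\qquad c=\varepsilon^n\underline k/4. \tag{6}
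$$

It follows that $z$ stays in a compact sublevel set of $E$, that $E$ decreases to a limit $E_\infty$, and that $G\in L^2$.

*Step 2: the poses converge.* The trajectory approaches the compact set $\{E=E_\infty\}$. Cover this set by finitely many neighborhoods on which Łojasiewicz's inequality holds, and take the largest exponent $\rho$. For large $t$,

$$
(E-E_\infty)^\rho\le C\|\nabla E\|\le C\|G\|.
$$

While $E>E_\infty$, this and (6) give

$$
\|G\|\le-C\frac{d}{dt}(E-E_\infty)^{1-\rho}.
$$

If $E$ reaches $E_\infty$, then $G=0$ afterwards by (6). In either case $G$ is integrable, and so is $\dot{\mathbf s}$. Thus $\mathbf s\to\mathbf s_f$, and all links are maintained at $\mathbf s_f$ by Step 1. Since $G$ converges and is integrable, $G(\mathbf s_f)=0$.

*Step 3: the gains converge.* On a forest,

$$
F=\frac12\sum_i\|(k_iA_i-I)m_i\|^2,\qquad f_i=(k_i-1)\|A_im_i\|^2. \tag{7}
$$

On the compact set containing $(z,\mathbf k)$, each of $|f_i|$, $\|\nabla_{\mathbf s}F\|$ and $\|\dot{\mathbf s}\|$ is therefore at most $C\|G\|$. By (5),

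$$
|\alpha_i\dot k_i|\le C\|G\|^2. \tag{8}
$$

Since $f_i\to0$, eventually $\alpha_i\ge\frac12\min V_i>0$. Hence $\dot k_i$ is integrable and $\mathbf k\to\mathbf k_f$.

Finally, every edge potential has zero gradient at $\mathbf s_f$. So $\nabla_{\mathbf s}\hat V(\mathbf s_f,\mathbf k)=0$ and $F(\mathbf s_f,\mathbf k)=0$ for every $\mathbf k$, which proves both remaining claims. ∎

**Remark 1.** The proof needs no edge Laplacian, convexity, cancellation of cross terms, or invariance principle. Łojasiewicz's inequality serves only to make the poses converge to a single point, which LaSalle's principle does not provide. For $C^2$ potentials, (6) and Barbalat's lemma already give $G\to0$, and Step 3 is unchanged. Theorem 1 also covers forests that violate (2). For example, if a follower has five in-neighbors, put $x=2$ on its out-edge and $x=1$ on its in-edges; the product in (2) is then $-1$.

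The same estimates give two results that assume nothing about the future of the solution.

**Corollary 1.** *Let Assumption 1 hold, let $\mathcal G$ be a directed forest, and fix positive initial gains.*

*(a) There is $\delta>0$ such that the solution of (3), (5) is regular whenever $V_i\le\min V_i+\delta$ initially for every follower $i$.*

*(b) If the terms $w_{ij}$ are deleted from the gain law, the conclusion of Theorem 1 holds from every initial configuration in which all links are in view.*

*Proof.* (a) Let $\kappa=\frac12\min_ik_i(0)$, and take $\underline k=\kappa$ and $\overline k=\max_ik_i(0)+\kappa$. As long as the solution exists with gains in this interval, (6) gives

$$
\sum_i\varepsilon^{\ell_i}(V_i-\min V_i)+c\int_0^t\|G\|^2\le n\delta .
$$

For small $\delta$, each $z_i$ therefore stays in a fixed compact set, as near as we wish to the minimizers of $V_i$. There $f_i$ is small, so $\alpha_i\ge\frac12\min V_i$. By (8), $|k_i(t)-k_i(0)|\le C\delta<\kappa$. The gains never reach the ends of the interval, and $(z,\mathbf k)$ remains in a compact nonsingular set. The solution is thus regular.

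(b) By (7), the law becomes $\dot k_i=-(k_i-1)\|A_im_i\|^2$. Each gain is monotone and stays between $k_i(0)$ and $1$. Step 1 then gives existence for all time, the gains converge by monotonicity, and Step 2 applies unchanged. ∎

## V. Limits of the Adaptive Control Law

Theorem 3 of [2] asserts the conclusion of Theorem 1 without requiring regularity or a forest. We now show that it fails if either requirement is omitted.

In both constructions, the triangles are symmetric about the heading and have height $R$. We call a potential *symmetric* if it is unchanged when the configuration is reflected in the $x$-axis. This holds for (1) when $\mu_{ij}$ lies on the axis of the triangle. If robots lie on the $x$-axis and face along it, symmetric potentials produce no rotation and no sideways motion.

### A. Finite-Time Singularity

Remark 1 of [2] states that the singularity $\alpha_{ij}=0$ does not occur. It occurs already for a single edge, a graph that satisfies (2).

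**Proposition 1.** *Let $n=2$ and $\mathcal E=\{(1,2)\}$. For every symmetric potential satisfying Assumption 1, some solution with positive gain and $\alpha_{12}(0)>0$ reaches $\alpha_{12}=0$ in finite time, at a configuration that is not critical.*

*Proof.* Place robot 2 at distance $r\in(0,R)$ directly ahead of robot 1 on the $x$-axis, and let $v(r)$ be the potential. Then $F=\frac12(k-1)^2v'^2$, and (3)–(5) become

$$
\dot r=-kv',\qquad \alpha=v+(k-1)v'^2,\qquad
\alpha\dot k=N:=(k-1)^2v'^2\,(kv''-v'^2).
$$

The open set $U=\{r:v'^2>v\}$ is nonempty, since otherwise $\sqrt v$ would be Lipschitz and hence bounded. It omits the minimizers of $v$. So it has a boundary point in $(0,R)$, at which $v'^2=v>0$.

Choose $r_0\in U$ so near this point that $k_0=1-v(r_0)/v'(r_0)^2\in(0,1)$ satisfies $k_0v''(r_0)<v'(r_0)^2$. At $(r_0,k_0)$ we have $\alpha=0$, $N<0$ and $\partial_k\alpha=v'^2>0$. Hence $(r,\alpha)$ are local coordinates. On a small coordinate box, $k>0$, $v'\ne0$ and $|\dot r|\le C$. Moreover, for some $\eta>0$,

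$$
\frac{d}{dt}\alpha^2=2v'^2N+2\alpha\,(\partial_r\alpha)\,\dot r\le-\eta
$$

at every point of the box where $\alpha\ne0$.

Start at $r=r_0$ with $\alpha=a>0$ small. Up to time $a^2/\eta$, the coordinate $r$ moves by at most $Ca^2/\eta$ and $\alpha$ decreases, so the solution stays in the box. It therefore reaches $\alpha=0$ by that time, at a point where $kv'\ne0$. ∎

### B. Graphs Other Than Forests

**Proposition 2.** *Let $\mathcal G$ satisfy (2) and not be a directed forest. There are potentials of the form (1), with edge-dependent parameters, and a regular solution that does not converge to a critical point of $\hat V$.*

*Proof.* Put the robots at distinct points of a segment of the $x$-axis shorter than $R$, with the leaders to the right of all followers. By Lemma 1(a), the out-neighbors of each follower lie on one side of it. Let it face them, and set all gains to $1$.

We can prescribe each $m_{ij}$ to be any vector along the axis. Indeed, let $\mu_{ij}$ move along the axis within distance $\sigma_{ij}$ of the neighbor. The axial derivative of the Gaussian term then takes every value between $\pm e^{-1/2}/\sigma_{ij}$, and $\sigma_{ij}$ can be as small as we like.

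Suppose that $\mathcal G$ has a cycle. Take $m_{ij}=(1,0)^T$ on the cycle and $m_{ij}=0$ elsewhere. By Lemma 1(b), the cycle translates rigidly at unit speed while all other robots rest. Here $F=0$, its least possible value, so all its first derivatives vanish. Thus $\alpha_{ij}=\bar V_{ij}>0$ and $\dot{\mathbf k}=0$. The solution is regular and does not converge.

Otherwise, some robot $i$ has two out-neighbors $j$ and $l$, both leaders. Take $m_{ij}=-m_{il}=(1,0)^T$ and all other $m$'s zero. Then $\dot{\mathbf s}=0$, and (4) gives $f=0$ and $\beta=0$. The state is a regular equilibrium, but $\nabla_{p_j}\hat V=m_{ij}\ne0$. ∎

### C. Limit Sets on General Stable Graphs

The two failures in Proposition 2 are a common drift and a nonzero gradient at a leader. A weaker statement survives if we use relative states and ask for criticality only in the followers' poses. Its proof starts from the energy identity of [2], which we rederive from (5).

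**Theorem 2.** *Let Assumption 1 and (2) hold. Consider a solution of (3), (5) on $[0,\infty)$ for which $(z,\mathbf k)$ stays in a compact set where all links are in view, all $k_{ij}>0$, and all $\alpha_{ij}\ne0$. At every limit point of $(z,\mathbf k)$, the gains globally minimize $F$, and $\nabla_{s_i}\hat V=0$ for every follower $i$.*

*Proof.* By Lemma 1(a), an in-neighbor of a follower $i$ has no other out-neighbor. Hence

$$
g_i:=\nabla_{p_i}\hat V=-u_i+\sum_{h\in\mathcal N_i^-}u_h,\qquad \partial_{\theta_i}\hat V=-\dot\theta_i .
$$

Summing (5) over the edges gives $\sum\alpha_{ij}\dot k_{ij}=-\nabla_{\mathbf s}F^T\dot{\mathbf s}-\|f\|^2$. Since $\alpha_{ij}=\partial(\hat V+F)/\partial k_{ij}$, we obtain

$$
\frac{d}{dt}(\hat V+F)=-Q(u)-\|\dot\theta\|^2-\|f\|^2,\qquad
Q(u)=\sum_i\|u_i\|^2-\sum_{(i,j)\in\mathcal E}u_i^Tu_j .
$$

Regard $Q$ as a form in the followers' velocities. Each coordinate of $u$ can be written as $\mathcal B_+x$ and then contributes $(\mathcal Bx)^T(\mathcal B_+x)$ to $Q$. So $Q$ is positive semidefinite, and therefore $\|\nabla Q\|^2\le CQ$. Since $\hat V+F\ge0$, the function $Q(u)$ is integrable. Thus $f,\dot\theta\in L^2$, and for every follower $i$,

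$$
\nabla_{u_i}Q=2u_i-\sum_{h\in\mathcal N_i^-}u_h-\sum_{j\in\mathcal N_i^+}u_j\in L^2 . \tag{9}
$$

We claim that every $g_i$ is in $L^2$. The form $Q$ splits into nonnegative contributions from the components. A cycle contributes $\frac12\sum\|g_i\|^2$, which proves the claim there.

The other components are acyclic by Lemma 1(b). On them we show that $u_i\in L^2$ by induction, assuming this for all in-neighbors of $i$. If all out-neighbors of $i$ are leaders, it follows from (9). Otherwise $i$ has a single out-neighbor $j$, and (9) gives $u_j-2u_i\in L^2$. Moreover,

$$
k_{ij}\frac{d}{dt}\bar V_{ij}=u_i^T(u_j-u_i)-\dot\theta_i^2\ \ge\ \tfrac12\|u_i\|^2-\tfrac12\|u_j-2u_i\|^2-\dot\theta_i^2 .
$$

Divide by $k_{ij}$ and integrate. As $\bar V_{ij}$, $k_{ij}$ and $1/k_{ij}$ are bounded, $u_i\in L^2$. This proves the claim.

By compactness, $f$, $\dot\theta$ and the $g_i$ have bounded derivatives, so they tend to zero by Barbalat's lemma. Finally, $F$ is a sum of squares of affine functions of $\mathbf k$, so $f=0$ characterizes its global minimizers. ∎

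## VI. Conclusion

For positive analytic barrier potentials on a directed forest, one weighted energy inequality yields the full conclusion of [2, Theorem 3] along regular solutions. Optimality of the final gains needs no separate argument, because the fitting cost vanishes identically at the final poses. The unrestricted statement is false: the correction term can become singular, and every other graph satisfying (2) admits a regular counterexample. On forests, deleting the correction term gives convergence from every initial state with positive gains and all links in view.
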